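# Supervised Topic Modeling: Short Proofs and a Correction of the Estimation Bounds

Claude

*Autonomous unpublished manuscript*

**Summary.** Regression on estimated topic proportions is a common way to relate documents to their labels. Wu, Zhang and Cai state upper and lower risk bounds for this problem in a sparse log-contrast generalized linear model. This paper gives short, self-contained proofs on both sides. The lower bound is proved wherever it is true. For sparsity at least three, it is also proved with the topics known, by perturbing one column of an explicit design matrix. The upper bound is false as stated, because it omits an attenuation term. We prove it with that term restored, under a strengthened first-stage assumption and a condition on document length, and we show that the term is sharp.

*Keywords:* Supervised topic modeling, errors in variables, sparsity, minimax lower bound, attenuation

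## 1. Introduction

A topic model summarizes each document by a vector of topic proportions (Hofmann, 1999). In the supervised version, these proportions serve as covariates for a response (Blei and McAuliffe, 2007). Since they are estimated from finitely many words, the regression has errors in variables. The main result of Wu, Zhang and Cai, cited below as WZC, is a pair of bounds describing the cost of these errors.

### 1.1. Problem Formulation

Document $i\in[n]$ has $N_i\asymp N$ words, and its word frequencies satisfy $N_iD_i\sim\mathrm{Mult}(N_i;AW_i)$. The columns of $A\in\mathbb R^{p\times K}$ and $W\in\mathbb R^{K\times n}$ are probability vectors, and each of the $K\ge2$ topics has an anchor word. Write $W_{ik}$ for the $k$-th entry of the column $W_i$. Set $X_{ik}=\log W_{ik}$ if $W_{ik}>0$, and $X_{ik}=0$ otherwise. With respect to a fixed measure, the response $y_i$ has density

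$$\exp\big[\{y\,X_i^\top\beta-\psi(X_i^\top\beta)\}/\phi\big].\tag{1}$$

Here $\phi$ is the dispersion, written $c(\sigma_\epsilon)$ in WZC. All the $D_i$ and $y_i$ are independent.

Fix constants $\kappa\ge2$ and $0<c_X<C_X$. The parameter space $\mathcal B$ consists of the triples $(\beta,A,W)$ with the following properties:

- $\beta\in\mathbf 1^\perp$, $\|\beta\|_0\le s$ and $\|\beta\|^2\le B$.
- The condition numbers of $A$ and of each $(WW^\top)_{S_j}$ are at most $\kappa$, where $S_j$ is the support of row $j$ of $A$.
- The design satisfies

$$c_X\|z\|^2\le\frac1n\sum_{i}(X_i^\top z)^2\le C_X\|z\|^2\qquad\text{for all }z\in\mathbf 1^\perp.\tag{2}$$

We have inserted the factor $1/n$, without which the information about $\beta$ would not grow with $n$. The space is empty unless $K\le\min(p,n+1)$, and we assume this inequality throughout.

Let $\sigma^2$ be the largest variance of an estimated topic proportion, let $\mu$ be the size of the nonzero proportions, and put

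$$\delta=\sigma/\mu,\qquad \nu^2=\phi+\delta^2\|\beta\|^2,\qquad\lambda_0=\nu\sqrt{\log K/n}.$$

In the leading case $W_{ik}\asymp1/K$, one has $\delta^2\asymp K/N$. Theorem 3.1 of WZC concerns an $\ell_1$-penalized estimator with penalty $\lambda\asymp\lambda_0$. It assumes that each $\hat W_{ik}$ is approximately normal and that $n\gg\nu^2s\log K$, and it asserts

$$\mathbb E\|\hat\beta-\beta\|^2\lesssim s\lambda_0^2.\tag{U}$$

Their Theorem 3.2 assumes $s\le K/3$, $n\ge Cs\log K$ and $sK^2\log(K/s)\ll Nn$, and it asserts

$$\inf_{\hat\beta}\sup_{\mathcal B}\mathbb E\|\hat\beta-\beta\|^2\gtrsim\frac{s\log(K/s)}n\Big(\phi+\frac{BK}N\Big).\tag{L}$$

### 1.2. Methods, Main Results, and Our Contribution

*The lower bound.* The zero estimator shows that (L) requires $s\ge2$ and $B\gtrsim\phi s\log(K/s)/n$. We prove (L) under exactly these provisos. Read literally, it follows by exchanging two topic labels. The substantive result is Theorem 3.4, which proves it for $s\ge3$ with $A$ known and all $W_{ik}\asymp1/K$.

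The construction is explicit. A softmax map enforces the simplex constraints, a Hartley matrix gives (2), and Fano's inequality is applied to one block of coordinates at a time. It needs no packing set and no random matrix bound.

*The upper bound.* We do not prove (U) as stated, since Proposition 3.3 refutes it. Theorem 3.1 proves instead that

$$\mathbb E\|\hat\beta-\beta\|^2\lesssim s\lambda_0^2+\delta^4\|\beta\|^2 .$$

This gives (U) when

$$\delta^4\|\beta\|^2\lesssim s\lambda_0^2,\tag{3}$$

and Proposition 3.3 shows that (3) cannot be weakened. The proof rests on a scalar Taylor expansion, Bernstein's inequality and the optimality condition of the estimator. Theorem 3.1 also has stronger hypotheses than (U), which are listed in Remark 1.

### 1.3. Related Work

The closest earlier work is Shi, Zhou and Zhang (2022), on linear log-contrast regression with observed counts. The December 2018 version of that paper assumes a restricted isometry property for the noisy design and derives a high-probability upper bound from four lemmas. Its lower bound, for $s\ge4$, moves the design together with $\beta$ so that the law of $y$ stays fixed. We use that idea. Adding a small sparse vector to a fixed large one follows Belloni, Rosenbaum and Tsybakov (2017).

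WZC report that the simplex constraint led them to a more intricate construction than that of Shi et al. The logistic transformation of Aitchison (1982) removes this obstacle. The proofs of WZC are in a supplement that we have not seen, so our comparison with them rests on their main text.

Priors with one spike per block are standard (Johnstone, 2019), and Duchi and Wainwright (2013) give another way to avoid packings. Controlling the error by the excess of the score over the penalty adapts the subdifferential bound of Oymak and Hassibi (2013). Bellec, Lecué and Tsybakov (2017) give risk bounds in expectation for the ordinary Lasso.

Attenuation is a classical phenomenon. Sørensen, Frigessi and Thoresen (2015) study it for the Lasso, and Battaglia et al. (2024) and Jiang (2026) study it for regression on topic shares. Proposition 3.3 shows that the bias adjustment of WZC does not remove it.

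### 1.4. Organization

Section 2 defines the estimator, Section 3 states the risk bounds, and Section 4 discusses what remains open. All proofs are in the Supplementary Material that follows.

### 1.5. Notation

The Euclidean and operator norms are both written $\|\cdot\|$, and $e_k$ is the $k$-th basis vector. Constants $c,C$, including those implicit in $\lesssim$ and $O(\cdot)$, depend only on $\kappa,c_X,C_X$ and the bounds on $N_i/N$. We call $W$ *balanced* if $1/(\kappa K)\le W_{ik}\le\kappa/K$ for all $i,k$.

The subexponential norm is $\|Z\|_*=\sup_{q\ge1}\|Z\|_{L^q}/q$. The bound $\|Z\|_*\lesssim a$ is equivalent to $\mathbb P(|Z|>Cat)\le2e^{-t}$ for all $t\ge1$ (Vershynin, 2018, Proposition 2.7.1).

## 2. Estimation

### 2.1. Estimation of $W$

As in (U), the first stage enters through an assumption. It supplies estimates $\hat W_{ik}$, with correctly labelled topics, and variance estimates $\hat V_{ik}$. Put $\xi_i=\hat W_i-W_i$.

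**Assumption 2.1.** *The support of $W$ is known, and its nonzero entries lie in $[\mu,\bar\mu]\subset(0,1]$. The pairs $(\hat W_i,\hat V_i)$ are independent of each other and of $y$. With $\delta=\sigma/\mu$, for all $i,k$, all unit vectors $z$ and all $t\ge1$,*

$$\mathbb P\{|z^\top\xi_i|>\kappa\sigma(\sqrt t+\delta t)\}\le2e^{-t},\qquad\|\mathbb E\xi_i\|\le\kappa\sigma\delta,$$

$$0\le\hat V_{ik}\le\kappa\sigma^2,\qquad|\mathbb E\hat V_{ik}-\mathbb E\xi_{ik}^2|\le\kappa\sigma^2/\sqrt K.$$

This is a joint, finite-sample counterpart of Assumption 3.3 of WZC. The displayed conditions hold if $\xi_i\sim N(0,\Sigma_i)$ with $\|\Sigma_i\|\le\sigma^2$ and $\hat V_{ik}=(\Sigma_i)_{kk}$. They also hold for an actual statistic when $A$ is known. For balanced $W$ we always take $\mu=1/(\kappa K)$ and $\bar\mu=\kappa/K$.

**Lemma 2.2.** *Let $a_j^\top$ be the nonzero rows of $A$, and put*

$$\Gamma=\sum_j\frac{a_ja_j^\top}{\|a_j\|_1},\qquad \ell_j=\frac{\Gamma^{-1}a_j}{\|a_j\|_1}.$$

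*Suppose that $\|\Gamma^{-1}\|\le\kappa$, $W$ is balanced and $N\ge K^2$. Then Assumption 2.1 holds, with $\sigma^2=1/(NK)$ and a larger constant in place of $\kappa$, for*

$$\hat W_i=\sum_jD_{ij}\ell_j,\qquad\hat V_{ik}=\min\Big\{\frac1{N_i}\sum_jD_{ij}\ell_{jk}^2,\ C\sigma^2\Big\}.$$

*Moreover, $\mathbb E\xi_i=0$ and $\mathbb E\hat V_{ik}-\mathbb E\xi_{ik}^2=W_{ik}^2/N_i+O(\sigma^2\delta)$.*

### 2.2. Debiased Estimator of $\log(W)$

Let $\bar W_{ik}$ be the point of $[\mu/2,2\bar\mu]$ nearest to $\hat W_{ik}$. Some truncation is needed, since an approximately normal estimate can be negative. On the support of $W$ we use the adjustment of WZC,

$$\hat X_{ik}=\log\{\bar W_{ik}+\hat V_{ik}/(2\bar W_{ik})\},$$

and elsewhere we set $\hat X_{ik}=0$. Write $u_i=\hat X_i-X_i$.

**Lemma 2.3.** *Suppose that Assumption 2.1 holds and $K\delta^2\le1$. On the support of $W$,*

$$\Big\|u_{ik}-\frac{\xi_{ik}}{W_{ik}}\Big\|_*\lesssim\delta^2,\qquad
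\mathbb Eu_{ik}=\frac{\mathbb E\xi_{ik}}{W_{ik}}+\frac{\mathbb E\hat V_{ik}-\mathbb E\xi_{ik}^2}{2W_{ik}^2}+O(\delta^3).\tag{4}$$

*Consequently, $\|z^\top u_i\|_*\lesssim\delta\|z\|$ for all $z\in\mathbb R^K$, and $\|\mathbb Eu_i\|\lesssim\delta^2$.*

### 2.3. Estimation of $\beta$

The estimator of WZC is any measurable choice of

$$\hat\beta\in\mathop{\rm argmin}_{b\in\mathbf 1^\perp}\ \frac1n\sum_i\{\psi(\hat X_i^\top b)-y_i\hat X_i^\top b\}+\lambda\|b\|_1.\tag{5}$$

**Assumption 2.4.** *The $y_i$ are independent, with $\mathbb Ey_i=\psi'(X_i^\top\beta)$ and $\|y_i-\mathbb Ey_i\|_*\le\kappa\sqrt\phi$. In addition, $\kappa^{-1}\le\psi''\le\kappa$ and $\|\beta\|\,\mathrm{Lip}(\psi'')\le\kappa$.*

Linear regression satisfies this for every $\beta$. Logistic and Poisson regression will be reduced to it.

## 3. Estimation Optimality

We begin with the upper bound.

**Theorem 3.1.** *There are constants $c_0,C_0>0$ with the following property. Let $(\beta,A,W)\in\mathcal B$, let Assumptions 2.1 and 2.4 hold, and suppose that*

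$$K\delta^2\le c_0,\qquad\log K\,\log^2(2/\mu)\le\kappa n.\tag{6}$$

*Then, for every $\lambda\ge C_0\lambda_0$,*

$$\mathbb E\|\hat\beta-\beta\|^2\lesssim s\lambda^2+\delta^4\|\beta\|^2.$$

**Corollary 3.2.** *Consider logistic or Poisson regression with $(\beta,A,W)\in\mathcal B$, $W$ balanced and $\max_i|X_i^\top\beta|\le\kappa$. Let Assumption 2.1 and (3) hold, and take $\lambda=C_0\lambda_0$ with $C_0$ a sufficiently large constant. If $K\delta^2$ and $s\lambda$ are below a sufficiently small constant, then the estimator (5) satisfies (U).*

**Remark 1.** These results assume more than (U) does, in the following respects.

- Assumption 2.1 controls the joint law of the errors, whereas WZC control only the marginal laws.
- Our $\mu$ is a lower bound for the nonzero entries of $W$, and $\hat W$ is truncated. WZC use the harmonic mean, which has the same order when the entries are comparable.
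- In the leading case, the first condition in (6) reads $N\ge CK^2$. For comparison, Lemma 2.1 of WZC, which supplies their first stage, requires $N\gg pK^3$ when $AW$ has no zero entry. The second condition in (6) is mild: since $n\ge K-1$, it holds for a suitable $\kappa$ whenever $1/\mu$ is polynomial in $K$.
- WZC state no conditions on $\psi$. We use Assumption 2.4 or the hypotheses of Corollary 3.2.

The next result shows that the term $\delta^4\|\beta\|^2$ is needed.

**Proposition 3.3.** *Consider linear regression with $(\beta,I_K,W)\in\mathcal B$, $W$ balanced, $\|\beta\|_0=2$ and $N_i=N\ge CK^2$. Let the first stage be either*

*(a) the word frequencies $\hat W_i=D_i$, with $\hat V_{ik}$ as in Lemma 2.2; or*

*(b) independent vectors $\hat W_i\sim N(W_i,\mathrm{diag}(W_i)/N)$, independent of $y$, with $\hat V_{ik}=W_{ik}/N$.*

*Then, for every $\lambda>0$,*

$$(\mathbb E\|\hat\beta-\beta\|^2)^{1/2}\ge c\,\|\beta\|K/N-C\lambda.$$

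**Remark 2.** Admissible matrices $W$ are constructed in Section S.4. For them, Theorem 3.1 and Proposition 3.3 show that (U) holds if and only if (3) does. For example, fix $K,s,\beta,\phi$ and let $n=N^3\to\infty$. Then (U) asserts a risk of $O(N^{-3})$, while the true risk has order $N^{-2}$.

Truncation is not the cause. Case (b) is exactly the limiting law in Assumption 3.3 of WZC, with $\hat A=A$. Its truncation $\bar W$ satisfies that assumption with error $O(e^{-cN/K})$, so $\bar W$ is itself an admissible first stage for (U). Case (a) shows the same failure for an estimate computed from the documents.

We turn to the lower bound. Divide the vocabulary into $K$ groups whose sizes differ by at most one. Let the $k$-th column of $A_0$ be the uniform distribution on the $k$-th group.

**Theorem 3.4.** *In model (1), suppose that $\psi''(t)\le\kappa\exp(|t|/\sqrt\phi)$ for all real $t$, as holds in linear, logistic and Poisson regression. If $3\le s\le K/3$ and $s^2K\log(K/s)\le Nn$, then*

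$$\inf_{\hat\beta}\sup_{(\beta,A_0,W)\in\mathcal B}\mathbb E\|\hat\beta-\beta\|^2\gtrsim\min\Big\{B,\frac{\phi s\log(K/s)}n\Big\}+\frac{BsK\log(K/s)}{Nn}.$$

*The proof uses only matrices $W$ with all entries of order $1/K$.*

The condition on $Nn$ is weaker than the one in (L). In linear regression with $A=A_0$ and $W$ balanced, Lemma 2.2 and Theorem 3.1 match this bound up to the difference between $\log K$ and $\log(K/s)$. This requires $N\ge CK^2$ and (3), with $B$ in place of $\|\beta\|^2$ throughout.

When $A$ ranges over the whole parameter space, the minimax risk can be found exactly.

**Proposition 3.5.** *If $s\ge2$ and $\mathcal B$ is nonempty, then for every $\psi$,*

$$\inf_{\hat\beta}\sup_{\mathcal B}\mathbb E\|\hat\beta-\beta\|^2=B.$$

Under the hypotheses of (L), its second term is at most $B$. Thus (L), read literally, holds exactly when $s\ge2$ and $B\gtrsim\phi s\log(K/s)/n$. This is so with or without the factor $1/n$ in (2). The proposition also explains why an upper bound must presuppose labelled topics.

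## 4. Discussion

The adjustment $\hat V/(2\hat W)$ removes the leading bias of each logarithm. It leaves the covariance of $u_i$, which has order $\delta^2$ and does not average out over documents. This is the origin of the term $\delta^4\|\beta\|^2$. When (3) fails, one would expect to need a correction of the score itself, as in Loh and Wainwright (2012) or Belloni et al. (2017).

We have not shown that the extra hypotheses in Remark 1 are necessary. We have verified Assumption 2.1 for known $A$, but not for Algorithm 1 of WZC, which also estimates $A$. Their confidence intervals are outside the scope of this paper.

## Supplementary Material: Proofs

We use three standard inequalities. In the first two, the $Z_i$ are independent.

- *Bernstein* (Boucheron, Lugosi and Massart, 2013, Theorem 2.10). If $\sum_i\mathbb E|Z_i|^m\le m!\,Vb^{m-2}/2$ for all integers $m\ge2$, then $\mathbb P\{|\sum_i(Z_i-\mathbb EZ_i)|>\sqrt{2Vt}+bt\}\le2e^{-t}$ for all $t>0$.
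- *Marcinkiewicz–Zygmund.* $\|\sum_{i\le n}(Z_i-\mathbb EZ_i)\|_{L^8}\le C\sqrt n\max_i\|Z_i\|_{L^8}$.
- *Fano* (see Yu, 1997). Any test among $P_1,\dots,P_q$ has average error probability at least $1-(I+\log2)/\log q$, where $I=q^{-2}\sum_{j,j'}\mathrm{KL}(P_j,P_{j'})$.

### S.1. Proof of Lemma 2.3

Fix an entry $w=W_{ik}\ge\mu$ and drop the indices. Put $h=|\xi|/\mu$ and $R=u-\xi/w$. We have

$$u=\log(\bar W/w)+\log\{1+\hat V/(2\bar W^2)\},$$

and the second logarithm is $O(\delta^2)$.

If $h\le1/2$, then $\bar W=w+\xi$. The first logarithm is then $\xi/w-\xi^2/(2w^2)+O(h^3)$, and the second is $\hat V/(2w^2)+O(\delta^2h+\delta^4)$. If $h>1/2$, we use $|\log(\bar W/w)|\le2h$, which holds because $\log$ is $(2/\mu)$-Lipschitz on $[\mu/2,\infty)$. In both cases,

$$|R|\lesssim\min(h,h^2)+\delta^2,\qquad\Big|R-\frac{\hat V-\xi^2}{2w^2}\Big|\lesssim h^3+\delta^3.$$

With probability at least $1-2e^{-t}$ we have $h\le\kappa(a+a^2)$, where $a=\delta\sqrt t$. On this event $\min(h,h^2)\lesssim a^2=\delta^2t$, as is seen by treating $a\le1$ and $a>1$ separately. Hence $\|R\|_*\lesssim\delta^2$. The same tail bound gives $\mathbb Eh^3\lesssim\delta^3$, and (4) follows.

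Finally, $u_{ik}=0$ off the support of $W$. By (4) and Assumption 2.1,

$$\|z^\top u_i\|_*\lesssim\delta\|z\|+\delta^2\|z\|_1,\qquad\|\mathbb Eu_i\|\lesssim\delta^2+\sqrt K\delta^3.$$

Since $\sqrt K\delta\le1$, these are the remaining claims. ∎

### S.2. Proof of Theorem 3.1

Let $x_i$ be the projection of $X_i$ onto $\mathbf 1^\perp$, and put $\hat x_i=x_i+u_i$. By (2), $n^{-1}\sum_i(x_i^\top z)^2\le C_X\|z\|^2$ for every $z\in\mathbb R^K$. Replacing $\hat X_i$ by $\hat x_i$ does not change problem (5), and we write $L$ for the resulting unpenalized loss. Put

$$\Delta=\hat\beta-\beta,\qquad r_i=\psi'(\hat x_i^\top\beta)-y_i,\qquad g=\nabla L(\beta)=\frac1n\sum_i\hat x_ir_i.$$

**Step 1: the mean of the score.** Let $d_i=\psi'(\hat x_i^\top\beta)-\psi'(x_i^\top\beta)$, so that $r_i=d_i-(y_i-\mathbb Ey_i)$. Since $|d_i|\le\kappa|u_i^\top\beta|$, Lemma 2.3 gives $\|d_i\|_*\lesssim\delta\|\beta\|$ and $\|r_i\|_*\lesssim\nu$. By Taylor's formula,

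$$|\mathbb Ed_i|\le\kappa|\mathbb Eu_i^\top\beta|+\mathrm{Lip}(\psi'')\,\mathbb E(u_i^\top\beta)^2\lesssim\delta^2\|\beta\|.$$

The independence of $y_i$ and $u_i$ gives, for any unit vector $z$,

$$z^\top\mathbb Eg=\frac1n\sum_i\big\{(x_i^\top z)\,\mathbb Ed_i+\mathbb E(u_i^\top z\,d_i)\big\}.$$

Applying Cauchy–Schwarz to both terms, we obtain

$$\|\mathbb Eg\|\lesssim\delta^2\|\beta\|.\tag{7}$$

**Step 2: the fluctuation of the score.** Put $\zeta=g-\mathbb Eg$ and $\rho^2=\sum_k(|\zeta_k|-\lambda/2)_+^2$. Truncation gives $|\hat x_{ik}|\le CM$ with $M=\log(2/\mu)$. Also $\sum_i\|\hat x_{ik}\|_{L^4}^2\lesssim n$. For $m\ge2$, therefore,

$$\sum_i\mathbb E|\hat x_{ik}r_i|^m\le(CM)^{m-2}\sum_i\|\hat x_{ik}\|_{L^4}^2\|r_i\|_{L^{2m}}^m\le C'\,m!\,n\nu^2(C'M\nu)^{m-2}.$$

Apply Bernstein's inequality with $t=8a\log K$, where $a\ge1$, and use $M^2\log K\le\kappa n$. For $C_0$ large, this gives $\mathbb P(|\zeta_k|>a\lambda/2)\le2K^{-8a}$. Integrating over $a$ yields $\mathbb E(|\zeta_k|-\lambda/2)_+^{16}\lesssim\lambda^{16}K^{-8}$. By the triangle inequality,

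$$\|\rho^2\|_{L^8}\lesssim\lambda^2.\tag{8}$$

**Step 3: the optimality condition.** For every $b\in\mathbf 1^\perp$,

$$\nabla L(\hat\beta)^\top(\hat\beta-b)\le\lambda(\|b\|_1-\|\hat\beta\|_1).\tag{9}$$

Take $b=\beta$ and put $Q=n^{-1}\sum_i(\hat x_i^\top\Delta)^2$. Since $\psi''\ge1/\kappa$,

$$Q/\kappa\le-g^\top\Delta+\lambda(\|\beta\|_1-\|\hat\beta\|_1).\tag{10}$$

Sparsity gives $\|\beta\|_1-\|\hat\beta\|_1\le2\sqrt s\|\Delta\|-\|\Delta\|_1$. The definition of $\rho$ gives $|\zeta^\top\Delta|\le\rho\|\Delta\|+\lambda\|\Delta\|_1/2$. Hence

$$Q/\kappa+\lambda\|\Delta\|_1/2\le T\|\Delta\|,\qquad T=2\lambda\sqrt s+\|\mathbb Eg\|+\rho.$$

Let $F=n^{-1}\sum_i\|u_i\|^2$ and $\mathcal E=\{F\le c_X/4\}$. On $\mathcal E$, (2) gives $\sqrt Q\ge(\sqrt{c_X}-\sqrt F)\|\Delta\|\ge\sqrt{c_X}\|\Delta\|/2$. It follows that

$$\|\Delta\|\lesssim T\quad\text{and}\quad\|\Delta\|_1\lesssim T^2/\lambda\qquad\text{on }\mathcal E.\tag{11}$$

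By (7) and (8), $\mathbb ET^2\lesssim s\lambda^2+\delta^4\|\beta\|^2$, which is the required order.

**Step 4: the complement of $\mathcal E$.** Lemma 2.3 gives $\big\|\|u_i\|^2\big\|_{L^8}\lesssim K\delta^2$. Thus $\mathbb EF\le c_X/8$ for $c_0$ small. The inequalities of Markov and Marcinkiewicz–Zygmund, together with $K\le n+1$, give

$$\mathbb P(\mathcal E^c)\lesssim(K\delta^2)^8n^{-4}\lesssim\min(\delta^2/n,\ n^{-4}).\tag{12}$$

Put $S=n^{-1}\sum_ir_i^2$, so that $\|S\|_{L^4}\lesssim\nu^2$. Since $|g^\top\Delta|\le\sqrt{QS}\le Q/\kappa+\kappa S/4$, inequality (10) implies $\|\hat\beta\|_1\le\|\beta\|_1+\kappa S/(4\lambda)$. So $\|\Delta\|\lesssim\sqrt s\|\beta\|+S/\lambda$ always. By (12) and Cauchy–Schwarz,

$$\mathbb E\big(\|\Delta\|^2\,1_{\mathcal E^c}\big)\lesssim\frac{s\delta^2\|\beta\|^2}n+\frac{\nu^4}{\lambda^2n^2}\lesssim s\lambda^2,$$

because $\nu^2/n\lesssim\lambda^2$. ∎

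### S.3. Proof of Corollary 3.2

By (2), $\|\beta\|\lesssim1$. Hence $\lambda^2\asymp\log K/n$, and $n^{-1}\lesssim\lambda^2\lesssim n^{-1/2}$.

Let $\tilde\psi$ equal $\psi$ on $[-\kappa-1,\kappa+1]$, and continue it by its second-order Taylor polynomials at the endpoints. Assumption 2.4 holds for $\tilde\psi$ with a larger constant. Thus Theorem 3.1 and its proof apply to the corresponding minimizer $\tilde\beta$, and $\mathbb E\|\tilde\beta-\beta\|^2\lesssim s\lambda^2$.

Suppose that $s\lambda\le c_1$. With $\rho$ defined from $\tilde\psi$, consider the event

$$\mathcal E'=\mathcal E\cap\{\rho^2\le c_1\lambda\}\cap\{\max_i|u_i^\top\beta|\le1/2\}.$$

On $\mathcal E'$, (11) gives $\|\tilde\beta-\beta\|_1\lesssim c_1$. Balance and truncation give $|\hat x_{ik}|\lesssim1$, so $\max_i|\hat x_i^\top\tilde\beta|<\kappa+1$ for $c_1$ small. The two convex objectives then agree near $\tilde\beta$, and the modified one is strictly convex on $\mathbf 1^\perp$. Therefore $\hat\beta=\tilde\beta$ on $\mathcal E'$.

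By (3), $\delta^2\|\beta\|^2\lesssim\sqrt s\lambda\lesssim\sqrt\lambda$. Now (12), (8) and Lemma 2.3 give

$$\mathbb P(\mathcal E'^c)\lesssim n^{-4}+\lambda^8+n\exp(-c\lambda^{-1/4})\lesssim\lambda^8.$$

In both models, $\psi(0)\le1$ and $\sup_t\{y_it-\psi(t)\}\le y_i^2$. Comparing $\hat\beta$ with $0$ in (5) gives $\lambda\|\hat\beta\|_1\le1+n^{-1}\sum_iy_i^2$, so $\mathbb E\|\hat\beta-\beta\|^4\lesssim\lambda^{-4}$. By Cauchy–Schwarz, $\mathcal E'^c$ contributes $O(\lambda^2)$ to the risk. ∎

### S.4. Proof of Theorem 3.4

**Step 1: the design.** Define the $n\times K$ matrix

$$H_{ik}=\tau\Big(\cos\frac{2\pi ik}{n+1}+\sin\frac{2\pi ik}{n+1}\Big),\qquad\tau^2=\frac n{n+1}\sqrt{c_XC_X}.$$

With the constant row $i=0$ included, the columns would be orthogonal with squared length $(n+1)\tau^2$. Hence $H^\top H=\tau^2\{(n+1)I-\mathbf 1\mathbf 1^\top\}$, and

$$n^{-1}\|Hz\|^2=\sqrt{c_XC_X}\,\|z\|^2\qquad\text{for }z\in\mathbf 1^\perp.\tag{13}$$

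For any $n\times K$ matrix $G$ with bounded entries, define $W(G)_{ik}=e^{G_{ik}}/\sum_le^{G_{il}}$. Each $W(G)_i$ is a probability vector with entries of order $1/K$, and $X_i^\top z=(Gz)_i$ for $z\in\mathbf 1^\perp$. The condition number requirements in $\mathcal B$ hold, because $\mathrm{cond}(A_0)\le\sqrt2$ and every $S_j$ is a singleton. Only (2) and the constraints on $\beta$ will need checking.

**Step 2: the blocks.** Put

$$m=\lfloor(s-1)/2\rfloor,\qquad b=\lfloor(K-1)/m\rfloor,\qquad q=2(b-1).$$

Then $m\ge s/4$ and $b\ge\lfloor2K/s\rfloor\ge6$. Consequently,

$$q\ge10,\qquad K/s\le q\le8K/s\le(K/s)^3,\qquad m\log q\le mb\le n.$$

Choose disjoint sets $J_1,\dots,J_m\subset\{2,\dots,K\}$ of size $b$, and an element $p_l$ of each $J_l$. Let $v_1,\dots,v_m$ be independent, with $v_l$ uniform on the $q$ vectors $\pm(e_j-e_{p_l})$, $j\in J_l\setminus\{p_l\}$. Set $\gamma_v=\epsilon\sum_lv_l\in\mathbf 1^\perp$.

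Consider any family in $\mathcal B$ with coefficients $\beta_v=\theta+\gamma_v$, where $\theta$ is fixed, and let $P_v$ be the law of the data. Let $v'$ be obtained from $v$ by redrawing block $l$. We claim that

$$\mathbb E\,\mathrm{KL}(P_v,P_{v'})\le\tfrac14\log q\ \text{ for all }l\quad\Longrightarrow\quad\inf_{\hat\beta}\max_v\mathbb E_v\|\hat\beta-\beta_v\|^2\ge m\epsilon^2/8.\tag{14}$$

To see this, estimate $\epsilon v_l$ by the candidate nearest to $(\hat\beta-\theta)_{J_l}$. Apply Fano's inequality conditionally on the other blocks, and then average over them. The error probability is at least $3/4-\log2/\log10>1/4$. The candidates are at least $\sqrt2\epsilon$ apart, so an error costs at least $\epsilon^2/2$ on $J_l$. Summing over $l$ proves (14).

Below, $c_1$ is a sufficiently small constant. We write $t_i=(H\gamma_v)_i$ and $t_i'=(H\gamma_{v'})_i$, so that $|t_i-t_i'|\lesssim\epsilon$.

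**Step 3: noise in the responses.** Take

$$\theta=0,\qquad W=W(H),\qquad\epsilon^2=c_1\min(\phi\log q/n,\ B/m).$$

These points lie in $\mathcal B$, by (13) and $\|\gamma_v\|^2=2m\epsilon^2$. Only the law of $y$ depends on $v$, so

$$\mathrm{KL}(P_v,P_{v'})=\sum_i\frac{\psi(t_i')-\psi(t_i)-\psi'(t_i)(t_i'-t_i)}\phi\lesssim\frac{\epsilon^2}\phi\sum_i\big(e^{|t_i|/\sqrt\phi}+e^{|t_i'|/\sqrt\phi}\big).$$

Each of $t_i$ and $t_i'$ is a sum of $m$ independent symmetric terms of size $O(\epsilon)$. Since $\cosh x\le e^{x^2/2}$, each exponential has mean at most $2\exp(Cm\epsilon^2/\phi)\lesssim1$. The mean divergence is therefore $O(c_1\log q)$, and (14) gives the first term of the theorem.

**Step 4: noise in the documents.** Take

$$a=\sqrt B/2,\qquad\theta=a(e_1-e_{p_1}),\qquad\epsilon^2=c_1\frac{BK\log q}{Nn}.$$

Let $W=W(H^v)$, where

$$H^v=H-a^{-1}H\gamma_ve_1^\top.$$

Only the first column of $H$ has been changed.

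The hypothesis on $Nn$ gives $\|\gamma_v\|_1/a=2m\epsilon/a\le\eta$, where $\eta=\sqrt{12c_1}$. Thus $H^v$ has bounded entries and $\|\beta_v\|\le(\sqrt2+\eta)a\le\sqrt B$. Also $\|\beta_v\|_0\le2m+1\le s$. For $z\in\mathbf 1^\perp$ we have $H^vz=H(z-z_1\gamma_v/a)$. The vector in parentheses lies in $\mathbf 1^\perp$, and its norm is between $(1-\eta)\|z\|$ and $(1+\eta)\|z\|$. So (2) follows from (13), and the family lies in $\mathcal B$.

The first coordinate of $\beta_v$ is $a$, and therefore

$$H^v\beta_v=H\beta_v-H\gamma_v=H\theta.$$

Thus the law of $y$ does not depend on $v$.

The $i$-th rows of $H^v$ and $H^{v'}$ differ only in the first entry, by $h=(t_i-t_i')/a$. Put $\Lambda(t)=\log(e^{H^v_{i1}+t}+\sum_{k\ge2}e^{H_{ik}})$. Between $0$ and $h$, the derivative $\Lambda''$ is at most the first softmax weight, which is $O(1/K)$. Hence

$$\mathrm{KL}\big(W(H^v)_i,W(H^{v'})_i\big)=\Lambda(h)-\Lambda(0)-h\Lambda'(0)\lesssim\epsilon^2/(BK).$$

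A word is generated by drawing a topic and then applying the fixed kernel $A_0$, which cannot increase divergence. Summing over all words gives $\mathrm{KL}(P_v,P_{v'})\lesssim Nn\epsilon^2/(BK)=c_1\log q$. Now (14) gives the second term of the theorem. The larger of the two terms is at least half their sum. ∎

### S.5. Proofs of Lemma 2.2 and Propositions 3.3 and 3.5

*Proof of Lemma 2.2.* The estimate $\hat W_i$ is the average of $N_i$ independent copies of $\ell_J$, where $\mathbb P(J=j)=a_j^\top W_i\le\kappa\|a_j\|_1/K$. For a unit vector $z$,

$$\mathbb E\ell_J=W_i,\qquad\|\ell_J\|\le\kappa,\qquad\mathbb E(z^\top\ell_J)^2\le\frac\kappa K\,z^\top\Gamma^{-1}z\le\frac{\kappa^2}K.$$

Since $\sigma\delta=\kappa/N$, Bernstein's inequality gives the tail condition.

Before capping, $\hat V_{ik}$ has mean $\mathbb E\xi_{ik}^2+W_{ik}^2/N_i\lesssim\sigma^2$ and standard deviation $O(\sigma/N)=O(\sigma^2\delta)$. A cap placed above the mean changes the mean by at most the standard deviation. Finally, $W_{ik}^2/N_i\lesssim\sigma^2/K$ and $\delta\lesssim K^{-1/2}$. ∎

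*Proof of Proposition 3.3.* Both first stages satisfy Assumption 2.1, with $\delta^2\asymp K/N$ small. We use the notation of Section S.2.

By (4), $\mathbb Eu_{ik}=\alpha+O(\delta^3)$, where $\alpha=1/(2N)$ in case (a) and $\alpha=0$ in case (b). Since $\beta$ is 2-sparse and sums to zero, $|\mathbb Eu_i^\top\beta|\lesssim\delta^3\|\beta\|$. In both cases,

$$\mathrm{Var}\Big(\sum_k\frac{\beta_k\xi_{ik}}{W_{ik}}\Big)=\sum_k\frac{\beta_k^2}{NW_{ik}}\gtrsim\delta^2\|\beta\|^2.$$

The first part of (4) then gives $\mathbb E(u_i^\top\beta)^2\gtrsim\delta^2\|\beta\|^2$. Using (2), we obtain

$$\mathbb E\,\beta^\top g=\frac1n\sum_i\big\{\mathbb E(u_i^\top\beta)^2+(x_i^\top\beta)\,\mathbb Eu_i^\top\beta\big\}\ge c\delta^2\|\beta\|^2.$$

In the linear model, $\nabla L(\hat\beta)=g+\hat\Sigma\Delta$ with $\hat\Sigma=n^{-1}\sum_i\hat x_i\hat x_i^\top$. The norm $\|\hat\Sigma\|\le2C_X+2F$ is bounded in $L^2$. Taking $b=\hat\beta-\beta$ in (9) gives $\beta^\top\nabla L(\hat\beta)\le\lambda\|\beta\|_1\le\sqrt2\lambda\|\beta\|$. Therefore

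$$c\delta^2\|\beta\|^2-\sqrt2\lambda\|\beta\|\le\mathbb E|\beta^\top\hat\Sigma\Delta|\lesssim\|\beta\|\,(\mathbb E\|\Delta\|^2)^{1/2}.$$

Dividing by $\|\beta\|$ completes the proof. ∎

*Proof of Proposition 3.5.* The zero estimator has risk at most $B$. For the reverse inequality, take any admissible $(A,W)$ and $\beta=\sqrt{B/2}\,(e_1-e_2)$. Exchanging topics 1 and 2 gives another point of $\mathcal B$, with the same law of the data and with coefficient $-\beta$. Since $\|\hat\beta-\beta\|^2+\|\hat\beta+\beta\|^2\ge2B$, one of the two risks is at least $B$. ∎

## References

Aitchison, J. (1982), 'The statistical analysis of compositional data', *Journal of the Royal Statistical Society: Series B* **44**(2), 139–160.

Battaglia, L., Christensen, T., Hansen, S. and Sacher, S. (2024), 'Inference for regression with variables generated by AI or machine learning', arXiv:2402.15585.

Bellec, P. C., Lecué, G. and Tsybakov, A. B. (2017), 'Towards the study of least squares estimators with convex penalty', arXiv:1701.09120.

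Belloni, A., Rosenbaum, M. and Tsybakov, A. B. (2017), 'Linear and conic programming estimators in high dimensional errors-in-variables models', *Journal of the Royal Statistical Society: Series B* **79**(3), 939–956.

Blei, D. M. and McAuliffe, J. D. (2007), Supervised topic models, *in* 'Advances in Neural Information Processing Systems 20', pp. 121–128.

Boucheron, S., Lugosi, G. and Massart, P. (2013), *Concentration Inequalities*, Oxford University Press.

Duchi, J. C. and Wainwright, M. J. (2013), 'Distance-based and continuum Fano inequalities with applications to statistical estimation', arXiv:1311.2669.

Hofmann, T. (1999), Probabilistic latent semantic indexing, *in* 'Proceedings of the 22nd ACM SIGIR Conference', pp. 50–57.

Jiang, Z. (2026), 'Moment-based inference for regression with latent Dirichlet covariates', arXiv:2605.30718.

Johnstone, I. M. (2019), *Gaussian Estimation: Sequence and Wavelet Models*, book draft.

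Loh, P.-L. and Wainwright, M. J. (2012), 'High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity', *The Annals of Statistics* **40**(3), 1637–1664.

Oymak, S. and Hassibi, B. (2013), 'Sharp MSE bounds for proximal denoising', arXiv:1305.2714.

Shi, P., Zhou, Y. and Zhang, A. R. (2022), 'High-dimensional log-error-in-variable regression with applications to microbial compositional data analysis', *Biometrika* **109**(2), 405–420; arXiv:1811.11709.

Sørensen, Ø., Frigessi, A. and Thoresen, M. (2015), 'Measurement error in Lasso: Impact and likelihood bias correction', *Statistica Sinica* **25**, 809–829; arXiv:1210.5378.

Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge University Press.

Wu, R., Zhang, L. and Cai, T. T. (n.d.), 'Supervised topic modeling: Optimal estimation and statistical inference', manuscript.

Yu, B. (1997), Assouad, Fano, and Le Cam, *in* 'Festschrift for Lucien Le Cam', Springer, pp. 423–435.
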